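# Weighted Model Counting without a Reference Network: A Quasi-Polynomial-Time Algorithm for Pairwise Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pricing in combinatorial prediction markets, viewed as generalized weighted model counting (GWMC), when the weight function is an explicitly given pairwise (Ising) model on $n$ binary variables. Xia (2012) showed how to price DNF securities when one is handed a tractable Bayesian network that is within a factor $c$ of the prices at every outcome. We show that for pairwise weights, the mere existence of such a network yields a quasi-polynomial-time algorithm. The network may have hidden variables, and nothing about it needs to be known.

More precisely, suppose that the network has a junction tree with tables of size at most $s$, and let $L$ be the total magnitude of the coefficients of the pairwise model. In time $\exp(\mathrm{polylog}(nLsc))$, our deterministic algorithm constructs a distribution that is within a factor 2 of the prices at every outcome and whose marginals can be computed exactly in the same time. The main step finds a hierarchy of cuts across which the interaction matrix has low rank up to a small error in cut norm. We also give evidence that the result fails for interactions among seven variables.

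## Introduction

A combinatorial prediction market lets agents bet on logical combinations of events. Under the *logarithmic market scoring rule (LMSR)* (Hanson 2003), pricing a security means summing weights over exponentially many outcomes. This is #P-hard even when every bet involves only two events (Chen et al. 2008). The prices then form an Ising model, whose total weight is in general also NP-hard to approximate (Jerrum and Sinclair 1993).

Xia (2012) identified a condition that overcomes this hardness. Suppose that a Bayesian network $\pi^*$ has easily computed marginals and is within a factor $c$ of the price distribution at every outcome. Then importance sampling prices every formula in disjunctive normal form (DNF) with small relative error. However, $\pi^*$ is part of the input, and finding it is left to an expert. This raises a basic question about approximate inference: *if a model is close to some tractable model, is it tractable itself?*

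The question is most interesting when $\pi^*$ may have hidden variables, because its graph then need not resemble the interaction graph of the input. For unrestricted bets the answer is negative unless NP is easy. One large bet on a CNF formula with at most one satisfying valuation produces a mixture of two product distributions, and pricing it decides satisfiability.

In this paper, we give a positive answer, in quasi-polynomial time, for all explicitly given pairwise weights on binary variables. Our algorithm (Algorithm 1) sees only the coefficients of the model and an accuracy $\epsilon$. It always returns a distribution that is within a factor $1+\epsilon$ of the prices at every outcome, together with a procedure for its exact marginals. If *any* network with junction-tree tables of size $s$ is within a factor $c$ of the prices, then the construction and each marginal take time
$$(2/\epsilon)^{\mathrm{polylog}(nLsc)},$$
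where $L$ is the total magnitude of the coefficients (Theorem 1). The algorithm is not told $s$, $c$, the hidden variables, or a tree or ordering of the visible variables. The interactions may be dense, strong, and of either sign. The same guarantee holds against tree tensor networks with entries of either sign.

Two consequences follow. DNF securities can be priced in quasi-polynomial time whenever $L$, $s$ and $c$ are quasi-polynomial (Corollary 1). For quasi-polynomial $L$, we also characterize the pairwise models that have such approximations, and show that a very crude approximation implies a very accurate one (Corollary 2).

**Related Work.** The closest work is that of Xia (2012) and Xia and Pennock (2011), which extends the DNF algorithm of Karp, Luby, and Madras (1989) and takes the reference network as given. Adaptive importance sampling tunes a network of a chosen form (Ortiz and Kaelbling 2000). Narasimhan and Bilmes (2004) find an unknown structure of bounded treewidth, but they need samples from the target and allow no hidden variables. Without a closeness assumption, producing a tractable approximation is NP-hard (Leland and Choi 2025).

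Multiplicative approximation algorithms for Ising models are known under explicit conditions on the interaction matrix. These include ferromagnetism (Jerrum and Sinclair 1993), weak interactions (Barvinok and Barvinok 2020), low rank (Park et al. 2019), and a narrow spectrum with few outliers (Koehler, Lee, and Risteski 2022). Our condition is of a different kind, and our result does not subsume theirs. We are not aware of a published algorithm that competes with the best pointwise approximation over all trees and all choices of hidden variables.

Technically, we solve a noisy version of the problem of finding a rank decomposition (Oum and Seymour 2006). The exact version relies on the submodularity of cut rank, which is not available to us once errors are allowed. Hierarchical low-rank approximation has been studied in Frobenius norm, with guarantees for a fixed partition (Chen et al. 2024) and heuristics for choosing the partition (Parshakova et al. 2023). Pointwise approximation of prices requires the cut norm instead.

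We borrow maximal-volume approximation (Goreinov and Tyrtyshnikov 2001), iterative compression (Reed, Smith, and Vetta 2004), region growing (Leighton and Rao 1999), semidefinite relaxations of undirected and directed cuts (Arora, Rao, and Vazirani 2009; Agarwal et al. 2005), and low-rank approximation of dense matrices (Frieze and Kannan 1999). Our final summation resembles recursive conditioning (Darwiche 2001).

**Comments on Significance and Limitations.** For pairwise models, the result shows that an expert's knowledge of a reference network saves at most a quasi-polynomial amount of computation. A single algorithm competes with all polytrees with small tables, hidden Markov models, latent trees, and mixtures of product distributions.

Our algorithm is not an FPRAS. The exponent of the polylogarithm, which we have not optimized, is in the hundreds, so the contribution is theoretical. The distribution we construct is represented by an arithmetic formula with subtraction, rather than by a Bayesian network. Finally, some restriction on the size of the bets appears necessary (Proposition 1).

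## Preliminaries

### Combinatorial Prediction Markets

An outcome is a valuation $x\in\{-1,1\}^n$, where $n\ge2$. A security is a formula $F$ that pays $F(x)\in\{0,1\}$. In an LMSR market with liquidity $b_0$ and $q_F$ outstanding shares of each $F$, the weight of $x$ is $w(x)=\exp(\sum_Fq_FF(x)/b_0)$.

For a weight function $w$, let $W(F)=\sum_xw(x)F(x)$, $W=\sum_xw(x)$, and $\pi_w=w/W$. The GWMC problem asks for $W(F)$, and the price of $F$ is $W(F)/W$. A distribution $\pi^*$ is a *$c$-approximation* to $\pi_w$ if $\pi_w(x)/c\le\pi^*(x)\le c\,\pi_w(x)$ for every $x$.

### The Monte-Carlo Meta-Algorithm

**Lemma 1 (Xia 2012)** *Let $F$ be a DNF formula with $m$ terms, and let $\hat\pi$ be a $c$-approximation to $\pi_w$. Using $\mathrm{poly}(n,m,c,1/\epsilon)$ evaluations of $w$ and of marginals of $\hat\pi$, one can estimate $W(F)$ within relative error $\epsilon$ with probability at least $3/4$.*

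We recall the argument. Choose a term $C_j$ with probability $\hat\pi(C_j)/Z$, where $Z=\sum_j\hat\pi(C_j)$. Draw $x$ from $\hat\pi(\cdot\mid C_j)$ one variable at a time. Return $w(x)Z/\hat\pi(x)$ divided by the number of terms that $x$ satisfies. This estimator is unbiased, and its values are within a factor $c^2m$ of each other. By Chebyshev's inequality, $4c^2m/\epsilon^2$ samples suffice.

### Matrix Norms and Shattering

For a real matrix $M$, let
$$\|M\|=\max\{x^TMy:\ \|x\|_\infty,\|y\|_\infty\le1\}.$$
This is the cut norm up to a constant factor. We write $|M|_1$ for the sum of the absolute values of the entries, $M_{AB}$ for a submatrix, $M_i$ for a row, and $\circ$ for the entrywise product. For a vector $a$, let $a(A)=\sum_{i\in A}a_i$.

We have $\|uv^T\|=\|u\|_1\|v\|_1$ and $\|My\|_1\le\|M\|\|y\|_\infty$. If the row sets $A_l$ are pairwise disjoint and the column sets $B_l$ are pairwise disjoint, then
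$$\sum_l\|M_{A_lB_l}\|\le\|M\|.\tag{1}$$
To see this, multiply the optimal pair of vectors for each block by a common random sign, independently for different blocks, and take expectations.

Let $\|M\|_{\rm sdp}$ be the maximum of $\sum_{i,j}M_{ij}\langle u_i,u'_j\rangle$ over unit vectors $u_i,u'_j$. It can be computed to any accuracy by semidefinite programming.

**Lemma 2 (Grothendieck; see Alon and Naor 2006; Tropp 2009)** *We have $\|M\|\le\|M\|_{\rm sdp}\le1.8\|M\|$. Moreover, one can compute in polynomial time a positive probability vector $\mu$ on the rows of $M$ such that $\sum_i(My)_i^2/\mu_i\le4\|M\|^2\|y\|_\infty^2$ for all $y$.*

A set $\mathcal Z\subseteq\{0,\dots,q\}^t$ *shatters* a set $I$ of coordinates if there are thresholds $(\eta_j)_{j\in I}$ such that every subset of $I$ equals $\{j\in I:z_j\ge\eta_j\}$ for some $z\in\mathcal Z$.

**Lemma 3 (Haussler and Long 1995)** *If $\mathcal Z$ shatters no set of $d+1$ coordinates, then $|\mathcal Z|\le\sum_{i\le d}\binom tiq^i\le(1+tq)^d$.*

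## Pairwise Weights and Hidden Networks

**Definition 1** *A* pairwise weight function *is*
$$w(x)=\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),$$
*given by a rational vector $h$ and a rational symmetric matrix $J$ with zero diagonal. We let $L=2+|J|_1+\|h\|_1$.*

Up to a constant factor, these are the weights of LMSR markets in which each traded security depends on at most two variables. In such a market $L=O(1+\sum_F|q_F|/b_0)$.

**Definition 2** *A function on $\{-1,1\}^n$ has* width *at most $s$ if there is a tree of maximum degree three, whose leaves are the variables, with the following property. For every edge, the matrix of values of the function, with rows and columns indexed by the valuations of the two sides, has rank at most $s$.*

**Example 1** *Consider a Bayesian network on $x$ and any number of hidden variables, with a junction tree whose tables have at most $s$ entries. Its marginal on $x$ has width at most $s$. Indeed, attach each visible variable as a leaf to a bag containing it, duplicate bags to reduce degrees, and prune branches without such leaves. The two sides of each edge are conditionally independent given a separator with at most $s$ joint values.*

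**Example 2** *Let $J$ be a sum of three symmetric matrices with polynomially bounded entries. The first is supported, off the diagonal, on a graph of bounded treewidth. The second has constant rank, and the third has norm at most $\log n$. Dropping the third and rounding the factors of the second changes $w$ by a polynomial factor. The contribution of the second then depends on $O(1)$ integer linear forms of polynomial range, so it has polynomial rank across every partition. Rank is submultiplicative under entrywise products, so $\pi_w$ has a $\mathrm{poly}(n)$-approximation of width $\mathrm{poly}(n)$. The algorithm sees only the sum $J$, which may be dense, of full rank, and strongly coupled.*

## The Algorithm

The algorithm uses an integer parameter $\Lambda\ge\max(\Lambda_0,\log_2(nL))$, where $\Lambda_0$ is a sufficiently large absolute constant. Let
$$k=4\Lambda^2,\qquad\kappa=\Lambda^{14},\qquad K=\Lambda^{47},\qquad r=K^{13}.$$
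We call $\Lambda$ *adequate* if $\pi_w$ has a $c$-approximation of width at most $s$ for some $s,c\le2^\Lambda$. All constants in $O(\cdot)$ are absolute and independent of $\Lambda_0$. Running times omit a factor polynomial in the input length.

**Definition 3** *A* hierarchy *on $S\subseteq[n]$ is a rooted binary tree of subsets of $S$, of depth at most $29\Lambda$. Its root is $S$, its leaves are singletons, and the children of each internal node partition that node. Every node $v$ comes with an explicit decomposition*
$$J_{v,S\setminus v}=R_v+E_v,\qquad\operatorname{rank}R_v\le r,\qquad\|E_v\|\le K.$$

We first show that for adequate $\Lambda$, every set of variables has a balanced cut that is much better than a hierarchy requires. Given a hierarchy, we can guess most of the low-rank part of this cut, and then find a comparable cut by convex programming. This lets us rebuild the hierarchy each time a variable is added, so that losses do not accumulate. Finally, we turn a hierarchy on $[n]$ into a procedure for marginals.

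### Existence of Good Cuts

**Definition 4** *A* skeleton *of an $A\times B$ matrix $M$ is a pair $X\in[-1,1]^{A\times t}$, $Y\in[-1,1]^{B\times t}$, with $0\le t\le k$ and $X^TMY$ invertible, such that $P=MY$, $Q=M^TX$ and $N=(X^TMY)^{-1}$ satisfy:*

*(S1) $\|M-PNQ^T\|\le\kappa$;*

*(S2) every column of $PN$ and of $QN^T$ has $\ell_1$-norm at most 1;*

*(S3) every entry of $N$ lies in $[-1,1]$.*

**Lemma 4** *If $\Lambda$ is adequate, then every $S\subseteq[n]$ with $|S|\ge2$ has a partition $(A,B)$ with $|A|,|B|\ge|S|/3$ such that $J_{AB}$ has a skeleton.*

**Proof of Lemma 4:** Let $\pi^*$ be a $c$-approximation of width at most $s$, where $s,c\le2^\Lambda$. Its tree has maximum degree three, so some edge splits $S$ into parts $A,B$ of size at least $|S|/3$. Let $M=J_{AB}$, and fix all variables outside $S$ to 1. Then $\pi^*$ becomes a matrix of rank at most $s$, and $\pi_w$ becomes the matrix $(e^{x^TMy})_{x,y}$ up to positive row and column factors.

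Let $\delta_t$ be the maximum of $|\det(X^TMY)|$ over $X,Y$ with $t$ columns and entries in $[-1,1]$, and let $\delta_0=1$. Suppose that $\delta_{t+1}\le\kappa\delta_t$ for some $t\le k$. Take the least such $t$, so that $\delta_t>0$, and take $X,Y$ attaining $\delta_t$. We claim that they form a skeleton.

For vectors $x,y$ with entries in $[-1,1]$, the Schur complement formula gives
$$|x^T(M-PNQ^T)y|=\big|\det([X\ x]^TM[Y\ y])\big|/\delta_t\le\kappa,$$
which is (S1). By Cramer's rule, each coordinate of $x^TPN$ is a ratio of determinants, where the numerator replaces a column of $X$ by $x$. Its absolute value is at most 1 by maximality. This and the symmetric statement give (S2). By the cofactor formula, the entries of $N$ are at most $\delta_{t-1}/\delta_t\le1$ in absolute value, which is (S3).

It remains to rule out the case that $\delta_{t+1}>\kappa\delta_t$ for all $t\le k$. We do so in three steps.

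*Step 1: disjoint groups of variables.* Define $\delta'_t$ like $\delta_t$, but require $X$ and $Y$ to have entries in $\{0,\pm1\}$ and at most one nonzero entry per row. Then
$$t^{-2t}\delta_t\le\delta'_t\le\delta_t.$$
For the lower bound, independently replace each row $X_i$ by a random signed coordinate vector with mean $X_i/t$, and do the same for $Y$. The determinant is affine in each of these rows, so its expectation is $t^{-2t}$ times its original value.

Let $\rho=\kappa/k^4$. It follows that $\delta'_k/\delta'_{k/2}\ge\rho^{k/2}$, so $\delta'_t\ge\rho\,\delta'_{t-1}$ for some $t$ with $k/2<t\le k$. Take $X,Y$ attaining $\delta'_t$, and let $G=X^TMY$. By the cofactor formula, the entries of $G^{-1}$ are at most $1/\rho$ in absolute value.

For $\alpha,\beta\in\{-1,1\}^t$, complete $X\alpha$ and $Y\beta$ to valuations by replacing zeros with ones. On these valuations, $\pi_w$ equals $e^{\alpha^TG\beta}$ up to positive row and column factors.

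*Step 2: shattering with a margin.* The $2^t$ points $G^T\alpha$ lie in $[-L,L]^t$. By the bound on $G^{-1}$, their pairwise $\ell_\infty$-distances are at least $2\rho/t\ge8t\Lambda$.

Place a randomly shifted grid of spacing $8t\Lambda$ on the real line. A given coordinate is within $2\Lambda$ of the grid with probability $1/(2t)$. Hence, for some shift, at least $2^{t-1}$ points have all their coordinates at distance at least $2\Lambda$ from the grid. These points lie in distinct cells of the product grid.

There are at most $L$ grid values in $[-L,L]$. Also $t<n$, because $G$ is invertible. Therefore
$$2^{t-1}\ge2^{2\Lambda^2}>(1+tL)^\Lambda.$$
Apply Lemma 3 to the indices of the cells. We obtain a set $I$ of $\Lambda+1$ coordinates, grid values $\eta_j$, and for each $\sigma\in\{-1,1\}^I$ a point $u^\sigma=G^T\alpha^\sigma$, such that
$$\sigma_j(u^\sigma_j-\eta_j)\ge2\Lambda\qquad\text{for all }j\in I.$$

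*Step 3: a nonsingular submatrix.* Take the rows $\alpha^\sigma$, and the columns $\beta$ that equal some $\sigma'\in\{-1,1\}^I$ on $I$ and equal 1 elsewhere. After rescaling rows and columns, the $(\sigma,\sigma')$ entry of $\pi_w$ is
$$\exp\Big(\sum_{j\in I}(\sigma'_j-\sigma_j)(u^\sigma_j-\eta_j)\Big).$$
The diagonal entries are 1. In each row, the other entries sum to at most
$$(1+e^{-4\Lambda})^{\Lambda+1}-1<4^{-\Lambda}\le c^{-2}.$$
The same rescaling therefore makes the corresponding submatrix of $\pi^*$ strictly diagonally dominant. Its rank is $2^{\Lambda+1}>s$, a contradiction. □

### Guessing the Low-Rank Part

The matrix $PNQ^T$ depends on the unknown cut, so we cannot enumerate it directly. The next lemma guesses it up to a remainder $D$ that is bounded entrywise by a rank-one matrix. Such a bound is a convex constraint.

**Lemma 5** *Given a hierarchy on $S$, one can list in time $2^{O(\Lambda^6r)}$ triples $(\tilde R,a,b)$, where $\tilde R$ is an $S\times S$ matrix of rank at most $k$, $a$ and $b$ are positive vectors on $S$, and all entries have magnitude $2^{O(\Lambda)}$, with the following property. For every partition $(A,B)$ of $S$ such that $J_{AB}$ has a skeleton, some listed triple and some $A\times B$ matrix $D$ satisfy*
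$$\|J_{AB}-\tilde R_{AB}-D\|\le\Lambda^{39},\qquad|D_{ij}|\le a_ib_j,\qquad a(A),\,b(B)\le K^3.$$

**Proof of Lemma 5:** Fix the partition and a skeleton of $M=J_{AB}$, and let $E=M-PNQ^T$. We construct a suitable triple, and then count the choices on which it depends.

*Step 1: a small partition into nodes.* Let $\ell_i=\|(PN)_i\|_1$ for $i\in A$, and $\ell_j=\|(QN^T)_j\|_1$ for $j\in B$. By (S2), $\ell(S)\le2k$. Call a node $v$ *light* if $\ell(v)\le1/2$, and *heavy* otherwise. There are fewer than $4k$ heavy nodes at each depth.

The maximal light nodes and the heavy leaves form a partition $\mathcal P$ of $S$. Each part is the root or a child of a heavy node, so $|\mathcal P|\le232k\Lambda=O(\Lambda^3)$.

Let $\mathcal U\subseteq\mathbb R^S$ consist of the vectors whose restriction to each non-singleton $v\in\mathcal P$ lies in the column space of $R_v$. Then $\dim\mathcal U\le|\mathcal P|r$. For $i\in v\in\mathcal P$, let $g_i=16K^2\mu^v_i$, where $\mu^v$ is the probability vector that Lemma 2 gives for $E_v$. Then $g(S)=O(\Lambda^3K^2)$. Both $\mathcal U$ and $g$ can be computed from $\mathcal P$ and the hierarchy.

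*Step 2: decomposing $P$ and $Q$.* We claim that
$$P=\tilde P_A+P'+P'',\tag{2}$$
where $\tilde P_A$ consists of the rows in $A$ of an $S\times t$ matrix $\tilde P$, and:

- the columns of $\tilde P$ lie in $\mathcal U$ and have $\ell_1$-norm at most $2|\mathcal P|(L+K)$;
- $|P'_{il}|\le g_i$ for all $i$ and $l$;
- the columns of $P''$ have $\ell_1$-norm at most $|\mathcal P|(2\kappa+1)$.

We define the rows in each $v\in\mathcal P$ separately. If $v=\{i\}$, let $\tilde P_i=P_i$ when $i\in A$, and $\tilde P_i=0$ otherwise.

Every other $v$ is light. Let $Y^v$ be $Y$ with the rows outside $v$ set to zero, and let $Z=NQ^TY^v$. The columns of $Z$ have $\ell_1$-norm at most $\ell(v)\le1/2$. Hence $I-Z$ is invertible, and the columns of its inverse have $\ell_1$-norm at most 2. Put
$$Y'=(Y-Y^v)(I-Z)^{-1}.$$
This matrix vanishes on $v$ and has entries in $[-2,2]$. Since $NQ^TY=I$, we also have $NQ^TY'=I$, and therefore $MY'=P+EY'$. Regard $Y'$ as indexed by $S\setminus v$, with zero rows outside $B$. On the rows in $A\cap v$ we obtain
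$$P=R_vY'+E_vY'-EY'.$$

Let $\tilde P=R_vY'$ on all of $v$. By Lemma 2, each column $e$ of $E_vY'$ satisfies $\sum_{i\in v}e_i^2/g_i\le1$. Thus the entries with $|e_i|>g_i$ have total absolute value at most 1. On $A\cap v$, assign these entries and $-EY'$ to $P''$, and the other entries of $E_vY'$ to $P'$. The columns of $EY'$ have $\ell_1$-norm at most $2\kappa$, and $\|R_v\|\le L+K$. This proves the claim.

The possible columns of $\tilde P$ form a ball of radius $2^{O(\Lambda)}$ in $\mathcal U$. A grid in an orthogonal basis gives a net of $2^{O(\Lambda^4r)}$ rational points for this ball, with $\ell_1$-error at most 1. Move each column of $\tilde P$ to the net and absorb the change in $P''$. The columns of $P''$ now have $\ell_1$-norm at most
$$\nu=|\mathcal P|(2\kappa+1)+1=O(\Lambda^{17}).$$
Because $J$ is symmetric, the same argument gives $Q=\tilde Q_B+Q'+Q''$ with the same bounds.

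*Step 3: the triple.* Round $N$ to a matrix $\tilde N$ with entries on a grid in $[-1,1]$, with error at most $k^{-2}(L+\nu)^{-2}$ per entry. Define
$$\tilde R=\tilde P\tilde N\tilde Q^T,\qquad a_i=kg_i+\|(\tilde P\tilde N)_i\|_1,\qquad b_j=kg_j+\|(\tilde Q\tilde N^T)_j\|_1,$$
$$D=P'\tilde N\tilde Q_B^T+\tilde P_A\tilde NQ'^T+P'\tilde NQ'^T.$$
Bounding the three terms of $D$ separately gives $|D_{ij}|\le a_ib_j$.

We have $\tilde R_{AB}+D=(P-P'')\tilde N(Q-Q'')^T$. The columns of $P-P''$ and $Q-Q''$ have $\ell_1$-norm at most $L+\nu$, so replacing $\tilde N$ by $N$ changes this matrix by at most 1 in norm. Moreover,
$$PNQ^T-(P-P'')N(Q-Q'')^T=P''(QN^T)^T+(PN)Q''^T-P''NQ''^T.$$
By (S2) and (S3), the right side has norm at most $2k\nu+k^2\nu^2$. With (S1), this gives
$$\|M-\tilde R_{AB}-D\|\le\kappa+1+2k\nu+k^2\nu^2=O(\Lambda^{38})\le\Lambda^{39}.$$
By (2), $\tilde P_A\tilde N=PN+P(\tilde N-N)-(P'+P'')\tilde N$. Hence
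$$a(A)\le kg(S)+k+1+k^2(g(S)+\nu)=O(\Lambda^7K^2)\le K^3,$$
and likewise for $b(B)$.

The triple is determined by $\mathcal P$, $t$, $\tilde N$, and at most $2k$ net points. There are $2^{O(\Lambda^6r)}$ such choices, and we list them all. □

### Rounding a Fractional Cut

Let $p=|S|\ge2$. A *fractional cut* on $S$ consists of $\xi\in[0,1]^S$ and squared Euclidean distances $(d_{ij})_{i,j\in S}$ that satisfy the triangle inequality and
$$|\xi_i-\xi_j|\le d_{ij}\le1,\qquad\sum_jd_{ij}\ge p/3\ \text{ for all }i,\qquad p/3\le\xi(S)\le2p/3.$$
We associate with it the matrix $z_{ij}=(d_{ij}+\xi_i-\xi_j)/2\ge0$.

A partition $(A,B)$ with $|A|,|B|\ge p/3$ gives a fractional cut: let $\xi$ be the indicator of $A$, and let $d_{ij}=(\xi_i-\xi_j)^2$. In this case $z$ is the indicator of $A\times B$.

The norm $\|M\circ z\|$ can be small because of cancellation, so it does not help to bound the probability of cutting each pair. Instead, we write the rounded cut as an integral of entrywise multiples of $z$, and control each multiple by Grothendieck's inequality.

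**Lemma 6** *Let $M$ be an $S\times S$ matrix, not necessarily symmetric, with $|M|_1\le e^{\Lambda^2}$. Given a fractional cut, one can find in polynomial time a partition $(A,B)$ of $S$ such that $|A|,|B|\ge p/40$, $\xi_i\ge1/20$ on $A$, $1-\xi_j\ge1/20$ on $B$, and*
$$\|M_{AB}\|=O(\Lambda^6)\,(\|M\circ z\|+1).$$

**Proof of Lemma 6:** Let $\lambda=\Lambda^2$, $\Delta=1/(42\Lambda)$, and $\omega=\Delta/(2\lambda+2)$.

*Step 1: two separated sets.* The constraints $\sum_jd_{ij}\ge p/3$ and $d_{ij}\le1$ imply that a ball of radius $1/6$ contains at most $0.8p$ points.

Pick a point, and grow a ball around it in steps of $\Delta$ until the next step would increase its size by a factor of at most $10/9$. This takes at most $\log_{10/9}p\le7\Lambda$ steps, so the radius is at most $1/6$. Keep the ball as a cluster, discard the next shell, and repeat on the remaining points.

The clusters contain at least $0.9p$ points in total and at most $0.8p$ points each. Different clusters are at distance more than $\Delta$. We can therefore group them into sets $T_0,T_1$, each of size at least $p/10$. Let $\psi_i=\min_{j\in T_0}d_{ij}$.

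*Step 2: a range of thresholds.* The *central interval* of a vector on $S$ runs from its $\lceil p/40\rceil$-th smallest entry to its $\lceil p/40\rceil$-th largest entry. Fewer than $p/20$ entries lie outside it.

Consider the vectors $\xi$ and $\xi+\psi/(\lambda+1)$. Some point of $T_0$ and some point of $T_1$ have their values in the central intervals of both vectors. The values of $\psi$ at these two points differ by at least $\Delta$, so one of the two intervals has length at least $\omega$. Let $\phi$ be the corresponding vector.

The entries of $\phi$ lie in $[0,1.01]$, and their mean lies in $[1/3,0.68]$. Its central interval therefore starts below $0.8$ and ends above $0.2$, so it contains an interval $\Theta\subseteq[0.1,0.9]$ of length $\omega$. For $\theta\in\Theta$ different from all $\phi_i$, let
$$A=\{i:\phi_i>\theta\},\qquad B=\{j:\phi_j<\theta\}.$$
Every such partition satisfies the conditions on sizes and on $\xi$.

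Let $\zeta=2z$. For $i\in A$ and $j\in B$, we have $0<\phi_i-\phi_j\le\xi_i-\xi_j+d_{ij}/(\lambda+1)$. Consequently,
$$0<\phi_i-\phi_j\le\zeta_{ij}\qquad\text{and}\qquad\lambda(\xi_j-\xi_i)\le\zeta_{ij}.\tag{3}$$

*Step 3: an integral representation.* For $\tau>0$, let
$$A_\tau=\{i:\theta<\phi_i\le\theta+\lambda/\tau\},\qquad B_\tau=\{j:\theta-\lambda/\tau\le\phi_j<\theta\}.$$
Define
$$\Psi_\tau(i,j)=\exp\big(1-\tau d_{ij}-|\tau\xi_i+1-\tau\xi_j|\big)$$
on $A_\tau\times B_\tau$, and let $\Psi_\tau=0$ elsewhere.

Since $1-|u+1|\le-u$, with equality for $u\ge-1$, we always have $\Psi_\tau(i,j)\le e^{-\tau\zeta_{ij}}$. By (3), equality holds for $(i,j)\in A\times B$ whenever $\tau\zeta_{ij}\le\lambda$. Thus, on $A\times B$,
$$1-e^{-\lambda}\le\zeta_{ij}\int_0^\infty\Psi_\tau(i,j)\,d\tau\le1.$$

The Gaussian kernel $e^{-\tau\|v-v'\|_2^2}$ and the Laplace kernel $e^{-|u-u'|}$ are positive semidefinite with unit diagonal, and so is their product. Hence, on $A_\tau\times B_\tau$, the number $\Psi_\tau(i,j)/e$ is the inner product of a unit vector depending on $i$ and a unit vector depending on $j$. Let $M'=M\circ\zeta$. Lemma 2 gives $\|M'\circ\Psi_\tau\|\le2e\|M'_{A_\tau B_\tau}\|$. Since $e^{-\lambda}|M|_1\le1$, we conclude that
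$$\|M_{AB}\|\le1+2e\int_0^\infty\|M'_{A_\tau B_\tau}\|\,d\tau.\tag{4}$$

*Step 4: choosing the threshold.* Fix $\tau$. Shifting $\theta$ by distinct integer multiples of $\lambda/\tau$ gives pairwise disjoint sets $A_\tau$ and pairwise disjoint sets $B_\tau$. By (1), the integral of $\|M'_{A_\tau B_\tau}\|$ over all real $\theta$ is at most $(\lambda/\tau)\|M'\|$. So, for $\theta$ uniform in $\Theta$,
$$\mathbb E\,\|M'_{A_\tau B_\tau}\|\le\min\Big(1,\frac{\lambda}{\tau\omega}\Big)\|M'\|.$$

With probability at least $3/4$, $\theta$ is at distance at least $\omega/(8p)$ from all $\phi_i$. In that case the integrand in (4) vanishes for $\tau>8p\lambda/\omega$. The integral up to $8p\lambda/\omega$ has expectation at most
$$\frac\lambda\omega\big(1+\ln(8p)\big)\|M'\|=O(\Lambda^6)\|M\circ z\|.$$
By Markov's inequality, some $\theta$ gives the required bound. We try the at most $p$ distinct partitions and return the one with the smallest computed value of $\|M_{AB}\|_{\rm sdp}$, which loses only a constant factor. □

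### Building a Hierarchy

For a triple $(\tilde R,a,b)$, consider the problem of minimizing
$$\Phi=\Lambda^{-39}\big\|(J_{SS}-\tilde R)\circ z-D'\big\|_{\rm sdp}+K^{-3}\sum_{i\in S}\big(a_i\xi_i+b_i(1-\xi_i)\big)\tag{5}$$
over fractional cuts and matrices $D'$ with $|D'_{ij}|\le a_ib_jz_{ij}$.

This is a convex program with linear and semidefinite constraints. Its feasible region is bounded and has the explicit relative interior point $\xi_i=1/2$, $d_{ij}=3/4$ for $i\ne j$, $D'=0$. The ellipsoid method therefore finds, in polynomial time, a feasible rational point within $1/2$ of the optimum (Grötschel, Lovász, and Schrijver 1988). We evaluate $\Phi$ at this point to within $1/2$.

> **Procedure Split**
>
> **Input:** A hierarchy on $S$, where $|S|\ge2$.
>
> **Output:** A partition of $S$, or "fail".
>
> 1. Solve (5) for each triple listed by Lemma 5.
> 2. If no computed value is at most 5, return "fail". Otherwise, take a solution whose computed value is at most 5.
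> 3. Let $D_{ij}=D'_{ij}/z_{ij}$, with $D_{ij}=0$ when $z_{ij}=0$.
> 4. Return the partition that Lemma 6 gives for $M=J_{SS}-\tilde R-D$.

**Lemma 7** *If $\Lambda$ is adequate, then Split does not fail. Whenever Split returns $(A,B)$, we have $|A|,|B|\ge|S|/40$, and we can compute a decomposition $J_{AB}=R+E$ with $\operatorname{rank}R=O(K^{12})$ and $\|E\|=O(\Lambda^{45})$.*

**Proof of Lemma 7:** If $\Lambda$ is adequate, take the partition of Lemma 4 and the triple of Lemma 5. Let $D'$ be the matrix $D$ of Lemma 5, extended by zeros. This feasible point has $\Phi\le4$, so Split does not fail.

Any accepted solution has $\Phi\le6$. The entries of $M$ have magnitude $2^{O(\Lambda)}$, so Lemma 6 applies. Since $\|M\circ z\|\le6\Lambda^{39}$, it gives $\|M_{AB}\|=O(\Lambda^{45})$. Its bounds on $\xi$ give $a(A),b(B)\le120K^3$.

Let $\Gamma=a(A)b(B)=O(K^6)$. The $A\times B$ matrix with entries $D_{ij}/\sqrt{a_ib_j}$ has squared Frobenius norm at most $\Gamma$. At most $\Gamma^2$ of its singular values exceed $\Gamma^{-1/2}$. By Cauchy–Schwarz, discarding the others and undoing the scaling changes $D_{AB}$ by at most $\Gamma^{-1/2}\sqrt{a(A)b(B)}=1$ in norm.

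Let $R$ be the sum of $\tilde R_{AB}$ and this truncation of $D_{AB}$. We store $R$ as a product of two factors with entries rounded to $O(\Lambda)$ bits. This adds at most 1 to $\|E\|$ and keeps bit lengths from growing between calls. □

**Lemma 8** *In time $2^{O(\Lambda^6r)}$, one can either construct a hierarchy on $[n]$ or report failure. Failure does not occur if $\Lambda$ is adequate.*

**Proof of Lemma 8:** For $j=1,\dots,n$, we construct a hierarchy on $[j]$ with depth at most $28\Lambda$ and ranks at most $r-1$. The case $j=1$ is trivial.

Given such a hierarchy on $[j-1]$, make $\{j\}$ a sibling of its root. For each old node $v$, append the column $J_{v,\{j\}}$ to $R_v$ and a zero column to $E_v$. The block of the new leaf has rank at most one. The result is a temporary hierarchy on $[j]$. It induces a hierarchy on every $S\subseteq[j]$: intersect the nodes with $S$, remove empty and repeated nodes, and take submatrices.

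Now build a new tree on $[j]$ from the top down by calling Split, always with a hierarchy induced by the temporary one. Report failure if any call fails. The new depth is at most $\log_{40/39}n\le28\Lambda$.

For a new node $v$, the set $[j]\setminus v$ is the union of the siblings of $v$ and of its ancestors. Hence $J_{v,[j]\setminus v}$ consists of at most $28\Lambda$ blocks, each a submatrix of a matrix decomposed in Lemma 7 or of its transpose. Combining the decompositions gives rank $O(\Lambda K^{12})\le r-1$ and error $O(\Lambda^{46})\le K$. This completes the induction. There are at most $n^2$ calls to Split in total. □

### Computing Marginals

A *product function* is a function of the form $\prod_iu_i(x_i)$. The indicator of a conjunction of literals is an example.

**Lemma 9** *Given a hierarchy on $[n]$ and $\epsilon\in(0,1]$, one can construct a rational-valued function $\hat w$ with $e^{-\epsilon/4}w\le\hat w\le e^{\epsilon/4}w$, and compute $\sum_x\hat w(x)u(x)$ exactly for any rational product function $u$. The time for either task, and the width of $\hat w$, are at most $(2/\epsilon)^{O(\Lambda^2r)}$.*

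**Proof of Lemma 9:** The function $w$ is the product of the factors $e^{h_ix_i}$ and one factor $f_v=\exp(x^TJ_{v_0v_1}y)$ for each internal node $v$. Here $x$ and $y$ are valuations of the children $v_0$ and $v_1$. The hierarchy gives $J_{v_0v_1}=R+E$ with $\operatorname{rank}R\le r$ and $\|E\|\le K$. Let $\delta=\epsilon/(16n)$. We make three approximations to $f_v$, each within a factor $e^{\pm\delta}$.

First, the entries of $R$ are at most $L+K$ in absolute value. By rounding a factorization, we can replace $R$, with error at most $\delta$ in norm, by $UV^T/q$. Here $U$ and $V$ are integer matrices with $r$ columns, and their entries and the integer $q$ have magnitude $(2^\Lambda/\epsilon)^{O(1)}$.

Second, $\exp(x^TUV^Ty/q)$ depends only on the integer vector $\alpha=(U^Tx,V^Ty)\in[-T,T]^{2r}$, for an integer $T=(2^\Lambda/\epsilon)^{O(1)}$. Round its table of values to rationals. Since Vandermonde matrices are invertible, the rounded table is a rational linear combination of the functions $\prod_l\gamma_l^{\alpha_l}$ with $\gamma\in\{1,\dots,2T+1\}^{2r}$. Each of these is a product function of $(x,y)$.

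Third, $|x^TEy|\le K$, so we can replace $\exp(x^TEy)$ by its Taylor polynomial of degree $O(K+\log(1/\delta))$. Expand this polynomial into monomials, which are also product functions.

The resulting factor $\hat f_v$ is a linear combination of at most $\mathcal N=(2/\epsilon)^{O(\Lambda r)}$ product functions. Round the factors $e^{h_ix_i}$ within $e^{\pm\delta}$ as well, and let $\hat w$ be the product of all the approximate factors. Then $|\ln(\hat w/w)|\le4n\delta=\epsilon/4$.

To sum $\hat wu$, expand the factor at the root. For each of its terms, the sum splits into a product of two sums of the same kind, one for each child. Recursing gives an arithmetic formula with at most $(2\mathcal N)^{29\Lambda}$ leaves, which we evaluate exactly.

For the width, consider the cut between a node $v$ and its complement. Only the factors of the proper ancestors of $v$ depend on both sides, and each has rank at most $\mathcal N$. Hence $\hat w$ has rank at most $\mathcal N^{29\Lambda}$ across this cut. □

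> **Algorithm 1: FindReference**
>
> **Input:** $J$, $h$, and $\epsilon\in(0,1]$.
>
> **Output:** A distribution $\hat\pi$ with a procedure for its marginals, and an estimate $\hat W$ of $W$.
>
> 1. Let $\Lambda=\max(\Lambda_0,\lceil\log_2(nL)\rceil)$.
> 2. While the construction of Lemma 8 fails, let $\Lambda\leftarrow\Lambda+1$.
> 3. Construct $\hat w$ by Lemma 9, and compute $\hat W=\sum_x\hat w(x)$.
> 4. Return $\hat\pi=\hat w/\hat W$ and $\hat W$.

**Theorem 1** *For every pairwise weight function $w$ and every $\epsilon\in(0,1]$, Algorithm 1 deterministically returns a $(1+\epsilon)$-approximation $\hat\pi$ to $\pi_w$, a procedure that computes $\hat\pi(C)$ exactly for every conjunction of literals $C$, and a number within a factor $1+\epsilon$ of $W$. If $\pi_w$ has a $c$-approximation of width at most $s$, then the running time, the time per marginal, and the width of $\hat\pi$ are at most*
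$$(2/\epsilon)^{(\log_2(nLsc))^{O(1)}}.$$

**Proof of Theorem 1:** Every $\Lambda\ge\max(\Lambda_0,\log_2(nLsc))$ is adequate. By Lemma 8, the loop stops no later than the first such integer. Suitable $s$ and $c$ always exist, for example $s=2^n$ and $c=1$.

Whenever the loop stops, it has produced a valid hierarchy, whether or not $\Lambda$ is adequate. By Lemma 9, $\hat W$ is within a factor $e^{\epsilon/4}$ of $W$, and $\hat\pi$ is within a factor $e^{\epsilon/2}\le1+\epsilon$ of $\pi_w$. Marginals are sums against product functions. The remaining bounds follow from Lemmas 8 and 9, because $r=\Lambda^{O(1)}$. □

**Remark:** Consider a security that depends only on a constant number of integer linear forms with polynomially bounded coefficients, such as a bet on a total of electoral votes. By the interpolation in Lemma 9, it is a linear combination of polynomially many product functions. It can therefore be priced deterministically within a factor $1+\epsilon$, in the time stated in Theorem 1.

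We can now supply the meta-algorithm with its reference distribution. The factor $c'$ below allows for further bets on arbitrary formulas, with total volume up to $b_0\ln c'$.

**Corollary 1** *Let $w$ be a given pairwise weight function such that $\pi_w$ has a $c$-approximation of width at most $s$. Let $w'$ be $w$ itself, or any polynomial-time computable weight function within a given factor $c'$ of $w$. For a DNF formula $F$ with $m$ terms, its total weight and its price under $w'$ can be estimated within relative error $\epsilon$, with probability at least $3/4$, in time*
$$\exp\big((\log_2(nLsc))^{O(1)}\big)\cdot\mathrm{poly}(m,c',1/\epsilon).$$

**Proof of Corollary 1:** Run Algorithm 1 with accuracy 1. Its output is a $2c'^2$-approximation to $\pi_{w'}$. Apply Lemma 1 to $F$ and to the empty conjunction with accuracy $\epsilon/8$, evaluating weights to relative accuracy $\epsilon/8$. Taking medians of a constant number of runs gives the stated probability. □

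**Corollary 2** *For a family of pairwise weight functions with $L$ quasi-polynomial in $n$, the following are equivalent.*

*(a) $\pi_w$ has a $c$-approximation of quasi-polynomial width, for some quasi-polynomial $c$.*

*(b) $\pi_w$ has a $(1+1/n)$-approximation of quasi-polynomial width.*

*(c) There is a binary tree of polylogarithmic depth that recursively partitions $[n]$ into singletons, in which each block $J_{v,[n]\setminus v}$ is the sum of a matrix of polylogarithmic rank and a matrix of polylogarithmic cut norm.*

**Proof of Corollary 2:** Lemma 8 shows that (a) implies (c). A tree as in (c) is a hierarchy for a polylogarithmic $\Lambda$, so Lemma 9 gives (b). Clearly (b) implies (a). □

### Bets on More Variables

An instance of *noisy 7-XOR* consists of $m=32n^3$ independent uniformly random 7-subsets $I\subseteq[n]$, each with a sign $\sigma_I$. In the null case the signs are uniform. In the planted case there is a hidden uniform valuation $x^*$, and each $\sigma_I$ equals $\prod_{i\in I}x^*_i$ independently with probability $3/4$.

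We know of no quasi-polynomial-time algorithm that distinguishes these cases. At this density, sum-of-squares refutations of null instances need degree $n^{\Omega(1)}$ (Kothari et al. 2017).

**Proposition 1** *Suppose that $W$ can be estimated within a factor 2 in quasi-polynomial time whenever $\ln w$ is an explicit polynomial of degree at most seven with total coefficient magnitude at most $4n$, and $\pi_w$ has an $e^2$-approximation of width at most $n+1$. Then the two cases of noisy 7-XOR can be distinguished in quasi-polynomial time.*

**Proof of Proposition 1:** Let $w=e^f$, where $f(x)=(4n/m)\sum_I\sigma_I\prod_{i\in I}x_i$. Let $\bar f(x)$ be the expectation of $f(x)$ over the sets and signs. By Hoeffding's inequality, $|f(x)-\bar f(x)|>1$ has probability at most $2e^{-n}$. Thus, with probability $1-o(1)$, we have $|f-\bar f|\le1$ at every valuation.

In the null case $\bar f=0$. In the planted case $\bar f(x)$ depends only on the number of agreements between $x$ and $x^*$, and $\bar f(x^*)=2n$. In both cases $e^{\bar f}$ has width at most $n+1$, and its normalization is an $e^2$-approximation to $\pi_w$. Finally, $W\le e\,2^n$ in the null case, while $W\ge e^{2n-1}$ in the planted case. □

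## Summary and Future Work

We have shown that an explicitly given pairwise model on binary variables admits quasi-polynomial-time approximate inference whenever its coefficients are quasi-polynomially bounded and it is pointwise close to a model of small width. The close model may be unknown and may have hidden variables.

The main open question is whether the running time can be made polynomial in $n$, $L$, $s$ and $c$. Interactions among three to six variables lie between Theorem 1 and Proposition 1. It would also be interesting to compete with probabilistic circuits that do not follow a single tree of variables.
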